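# Exactly optimal observation control for anomaly detection in identical, symmetric, totally positive channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown subset of $M$ independent channels is anomalous, and $K$ channels can be observed at each time. Rules that order the local log-likelihood ratios are known to be asymptotically optimal for this problem. We show that observing the $K$ channels with the smallest absolute log-likelihood ratios is exactly optimal, for every $M$ and $K$, in three formulations. We assume that all channels pose the same symmetric testing problem and that a total positivity condition holds, as it does for a Gaussian mean shift. Optimality is both in the worst case and on average over the anomalous subset. First, if a channel is retired when its statistic reaches a threshold, the rule stochastically minimizes the time until all channels are retired. Second, for every deadline it minimizes the probability of misclassification and the expected number of errors. Third, for ternary observations and with a suitable stopping rule, it minimizes the expected stopping time among all procedures with a given error probability per channel. For the expected stopping time under a misclassification constraint we obtain an approximate guarantee, with constants that do not depend on $M$, $K$ or the densities. An example shows that symmetry alone does not suffice for exact optimality.**

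Index Terms — Anomaly detection, sequential design of experiments, exact optimality, total positivity, bandits with multiple plays.

## I. Introduction

A monitoring system often has more channels than sensors. A receiver can listen to only a few frequency bands at once, and a laboratory can run only a few assays in parallel. To find the anomalous channels, it is natural to look wherever the evidence is currently weakest. The question we study is whether any other use of the sensors, however complicated, can do better.

The existing theory is mostly asymptotic, in the tradition of Chernoff [2], [3]. Rules that order the log-likelihood ratios (LLRs) were analyzed in [4], [5] for a known number of anomalies. The case of an unknown anomalous subset was treated in [6], [7] under full sampling, and by Tsopelakos, Fellouris and Veeravalli [1] under a sampling constraint. In the Gaussian simulations of [1], an ordering rule consistently outperformed a randomized one, which first-order theory cannot explain. First-order optimality has since been established with general prior bounds on the number of anomalies [8], for ordering rules [9], and for composite hypotheses [10]. Second-order results appear in [11] for controlled sensing and in [12] under full sampling.

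Exact results are scarce. When one process is observed at a time, they include Castañón's solution of the fixed-horizon search for a single anomaly with symmetric densities [13], the stochastically fastest majority decision among three diffusions [14], and the index theorem for discounted bandits [15]. The index theorem does not extend in general to finite horizons or multiple plays. Accordingly, finite-horizon allocation among many binary tests has been approached through approximate dynamic programming and Lagrangian bounds [16], [17]. For other dynamics, priority rules are known to be optimal in parallel-machine scheduling [18] and for restless two-state channels [19]. Total positivity was used in [20] to show that Gittins indices are monotone.

In this paper, the anomalous subset is arbitrary, and the channels are identical and symmetric and satisfy a total positivity condition. This covers the Gaussian model simulated in [1]. We prove that sampling the $K$ smallest absolute LLRs is exactly minimax for every threshold, when channels are retired on reaching it, and for every deadline. For ternary observations we optimize the stopping rule as well, and obtain an exactly minimax sequential procedure under per-channel error constraints. To our knowledge, these are the first exact optimality results for an unknown anomalous subset when $1<K<M$. The main tool is a theorem on the allocation of $K$ servers among $M$ Markov chains.

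Section II contains the model and the assumptions, and Section III the optimality results. Section IV states the allocation theorem, compares the rule with those of [1], and gives a counterexample without total positivity. Section V discusses what remains open. The proofs are in the Appendices.

## II. Problem formulation

There are $M$ channels, indexed by $[M]=\{1,\ldots,M\}$. An observation has density $g$ if its channel is anomalous and $f$ otherwise. The two laws are distinct and mutually absolutely continuous. Fix $1\le K<M$.

A sampling rule $R$ selects at each time $n\ge1$ a set $R(n)\subset[M]$ of size $K$. This set must be $\mathcal F_{n-1}$-measurable, where $\mathcal F_n$ is generated by the observations up to time $n$ and by independent randomization. Given $\mathcal F_{n-1}$ and the anomalous subset, the $K$ new observations are independent, with the densities above.

A procedure $(R,T,\Delta)$ also has an almost surely finite stopping time $T\ge1$ and an $\mathcal F_T$-measurable set $\Delta$ of channels that are declared anomalous. We write $P_A$, $E_A$ when the anomalous subset is $A\subseteq[M]$. We write $\bar P$, $\bar E$ when it is drawn uniformly from the $2^M$ possibilities. The words "increasing" and "decreasing" are used in the weak sense.

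### A. Assumptions

We suppose that under $g$ the LLR of one observation has a density with respect to Lebesgue measure, or to counting measure on a lattice $\delta\mathbb Z$. We write this density as $e^{z/2}\phi(z)$, so that the density under $f$ is $e^{-z/2}\phi(z)$. Let $\mathcal X=[0,\infty)$ in the first case and $\mathcal X=\{0,\delta,2\delta,\ldots\}$ in the second.

**(S)** *Symmetry:* $\phi$ is even. That is, the law of the LLR under $g$ is the law of its negative under $f$.

**(TP)** *Total positivity:* the kernel $\psi(x,y)=\phi(y-x)+\phi(y+x)$ satisfies

$$\psi(x,u)\,\psi(x',v)\ge\psi(x,v)\,\psi(x',u)\quad\text{for } x\le x',\ u\le v \text{ in } \mathcal X. \tag{1}$$

A kernel with property (1) is called TP$_2$ [21]. Both assumptions hold in the following examples.

1) *Gaussian observations* with different means and a common covariance. Here $\phi(z)\propto e^{-z^2/2s^2}$ for some $s>0$. Up to factors that depend on one variable only, $\psi(x,y)$ equals $\cosh(xy/s^2)$, whose logarithm has a non-negative mixed derivative.

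2) *Pairs of independent exponential variables* whose rates are exchanged by the anomaly. Here $\phi(z)\propto e^{-s|z|}$ and $\psi(x,y)\propto\cosh(s\min\{x,y\})\,e^{-s\max\{x,y\}}$. Thus $\psi(x',y)/\psi(x,y)$ increases in $y$ when $x\le x'$.

3) *Ternary observations*, with values in $\{-1,0,1\}$, $f(z)=g(-z)$, and

$$(g(-1),g(0),g(1))=(\theta_-,\theta_0,\theta_+),\qquad \theta_+>\theta_->0,\qquad \theta_0^2\ge2\theta_+\theta_-. \tag{2}$$

Here $\delta=\log(\theta_+/\theta_-)$, $\phi(0)=\theta_0$ and $\phi(\pm\delta)=\sqrt{\theta_+\theta_-}$. The kernel $\psi$ is tridiagonal, so only its adjacent principal minors need checking. They are non-negative by (2).

### B. Notation

Let $\Lambda_i(n)$ be the LLR of the observations taken from channel $i$ up to time $n$. Set $Y_i(n)=|\Lambda_i(n)|$, $Y(n)=(Y_1(n),\ldots,Y_M(n))$, and

$$\epsilon(x)=\frac1{1+e^x},\qquad \sigma(x)=1-\epsilon(x),\qquad \Pi(n)=\prod_{i=1}^M\sigma(Y_i(n)). \tag{3}$$

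Under $\bar P$ and given $\mathcal F_n$, the channels are independent and channel $i$ is anomalous with probability $\sigma(\Lambda_i(n))$. Hence $\Pi(n)$ is the largest posterior probability of any subset. We denote by $N$ the number of channels that $\Delta$ classifies incorrectly.

### C. Three versions of the problem

In the first version, every channel must supply evidence of a given strength $b>0$. The Intersection rule [1], [6] with equal thresholds stops at

$$T_{int}(R)=\inf\{n\ge1: Y_i(n)\ge b\ \text{ for all } i\in[M]\}.$$

One can also record the verdict on each channel when it first crosses the threshold, and stop at

$$T_b(R)=\max_{i\in[M]}\,\inf\{n\ge1:Y_i(n)\ge b\}\le T_{int}(R). \tag{4}$$

Each verdict is then that of a sequential probability ratio test and is wrong with probability at most $e^{-b}$. Therefore $b=|\log\alpha|+\log M$ keeps both familywise error probabilities below $\alpha$. The problem is to choose $R$ so that $T_b(R)$ is small.

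In the second version, we require $T\le n$ for a given deadline $n$, and the problem is to make $N$ small.

In the third version, stopping is unrestricted and we minimize $\max_AE_A[T]$ subject to an error constraint. We denote by $D_\varepsilon$ the class of procedures that misclassify each channel with probability at most $\varepsilon$ under every $P_A$. We denote by $C_\gamma$ the class with $P_A(\Delta\ne A)\le\gamma$ for every $A\subseteq[M]$. A procedure with familywise error levels $\alpha$ and $\beta$, as in [1], belongs to $C_{\alpha+\beta}$.

## III. Main result

### A. Sampling and decision rules

The rule $R^*$ samples at time $n+1$ the $K$ channels with the smallest values of $|\Lambda_i(n)|$, breaking ties uniformly at random. The decision rule $\Delta^*$ selects the channels with positive LLRs, and tosses a fair coin for any LLR equal to zero.

In the first version we use the variant $R_b^*$, which *retires* a channel when $Y_i$ first reaches or exceeds $b$. From then on, the channel is ranked as if $Y_i=\infty$. When fewer than $K$ channels remain, the spare sensors are placed on retired channels and their observations are ignored.

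### B. Fixed threshold

**Theorem 1:** Suppose that (S) and (TP) hold. For every $b>0$, every sampling rule $R$, every $A\subseteq[M]$ and every $n\ge1$,

$$P_A\big(T_b(R_b^*)\le n\big)\ \ge\ \bar P\big(T_b(R)\le n\big)\ \ge\ \bar P\big(T_{int}(R)\le n\big). \tag{5}$$

The left-hand side does not depend on $A$.

Thus $R_b^*$ minimizes the mean, every moment and every quantile of the stopping time at once, both under $\bar P$ and in the worst case over $A$. The bound also applies to any procedure that stops only when each verdict has posterior error probability at most $\epsilon(b)$, since such a procedure has $T\ge T_{int}(R)$.

### C. Fixed deadline

**Theorem 2:** Suppose that (S) and (TP) hold. Let $n\ge1$, and let $N^*$ be the number of errors of $(R^*,n,\Delta^*)$. For every procedure with $T\le n$ and every $A\subseteq[M]$,

$$E_A\big[z^{N^*}\big]\ge\bar E\big[z^N\big],\qquad 0\le z\le1, \tag{6}$$

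where $0^0=1$. In particular,

$$P_A(N^*>0)\le\max_BP_B(N>0),\qquad E_A[N^*]\le\max_BE_B[N]. \tag{7}$$

Since $R^*$ does not depend on $n$, knowing the deadline in advance is of no value. Moreover, the shortest deadline that any procedure in $C_\gamma$ or $D_\varepsilon$ can meet is met by $R^*$.

### D. Unrestricted stopping

The next theorem is an analogue, with observation control, of the exact optimality of the sequential probability ratio test [22].

**Theorem 3:** Suppose that the observations are ternary and satisfy (2). For every $\varepsilon\in(0,1/2)$ there is a stopping time $T^*$ such that $(R^*,T^*,\Delta^*)\in D_\varepsilon$ and, for every $A\subseteq[M]$,

$$E_A[T^*]=\inf_{(R,T,\Delta)\in D_\varepsilon}\bar E[T]=\inf_{(R,T,\Delta)\in D_\varepsilon}\max_BE_B[T]. \tag{8}$$

The time $T^*$ is the first $n\ge1$ at which $Y(n)$ belongs to a permutation-invariant, upward-closed set. This set is chosen at time zero by randomizing between at most two such sets.

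For the class $C_\gamma$, and for general densities, we have an approximate result. It uses the posterior stopping rule of [23],

$$T^{\eta}=\inf\{n\ge1:\Pi(n)\ge1-\eta\}.$$

**Theorem 4:** Suppose that (S) and (TP) hold. Let $\lambda\ge9$, $0<\gamma<1/\lambda$ and $\xi=(1+\log\lambda)/\lambda$. Then $(R^*,T^{\lambda\gamma},\Delta^*)\in C_{\lambda\gamma}$ and, for every $A\subseteq[M]$,

$$E_A[T^{\lambda\gamma}]\le\frac{1+\sqrt\xi}{1-\sqrt\xi-\xi}\ \inf_{(R,T,\Delta)\in C_\gamma}\bar E[T]. \tag{9}$$

The factor in (9) tends to 1 as $\lambda\to\infty$, and it does not involve $M$, $K$, $\gamma$, $f$ or $g$. So, once its error level is relaxed by a constant factor, $R^*$ is nearly as fast as the best procedure, however many channels there are.

## IV. Sampling rules

### A. Serving the lowest chains

Theorems 1, 2 and 4 follow from a result that makes no reference to testing. Let $\mathcal X$ now be any Borel subset of $[0,\infty]$. Let $Q$ be a Markov kernel on $\mathcal X$ with density $q(x,y)$ with respect to a $\sigma$-finite measure $\mu$. Consider $M$ chains $Y_1,\ldots,Y_M$. At each time a controller, who knows the past and may randomize, selects $K$ of them. The selected chains move independently according to $Q$, and the others stay where they are.

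**Theorem 5:** Suppose that $q$ is TP$_2$ and that

$$q(x,y)\ge q(x',y)\quad\text{whenever } y<x\le x'. \tag{10}$$

Let $h\ge0$ be a bounded increasing function with

$$Qh(x)\,h(x')\ge Qh(x')\,h(x)\quad\text{whenever } x\le x'. \tag{11}$$

Then, for every initial state and every $n$, always selecting $K$ lowest chains maximizes $E\prod_{i}h(Y_i(n))$, however ties are broken.

Condition (10) says that a drop to a given level is less likely from further above it. For positive $h$, condition (11) says that the relative gain $Qh/h$ from one step is decreasing.

As is usual in stochastic scheduling [18], the proof finds a class of value functions that dynamic programming preserves. The difficulty is that a chain which is served out of turn can jump below the others, and this produces a negative term in the interchange argument. We control that term with two monotonicity properties. The first concerns a served chain and any higher chain. The second concerns two served chains, and it can be propagated because, when one of them jumps high, the lowest waiting chain takes its place.

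### B. Probabilistic and deterministic sampling

In the homogeneous and symmetric setup, the probabilistic rule of [1] samples a uniformly random set of $K$ channels. The law of its stopping time does not depend on $A$. By Theorem 1, $R_b^*$ is therefore stochastically at least as fast under every $A$ and at every threshold.

The deterministic rule of [1] divides the sensors between the positive and the negative LLRs in proportion to their numbers, and orders each group separately. The rule $R^*$ merges the two lists, so it needs only one sort and no sampling frequencies. By Theorems 1 and 2, no way of dividing the sensors does better, on average or in the worst case. This applies in particular to the simulation setup of [1] with an unknown anomalous subset, where $M=10$, $K=5$, $f=N(0,1)$ and $g=N(0.5,1)$.

### C. An illustration

Theorem 2 is false under (S) alone. Let each observation report the status of its channel correctly with probability $\theta\in(1/2,1)$ and incorrectly otherwise. Take $M=3$, $K=2$ and $n=3$. Two reports disagree with probability $t=2\theta(1-\theta)$, and a majority of three is correct with probability

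$$m=\theta^2+t\theta=\theta+t(\theta-1/2).$$

The rule $R^*$ samples, say, $\{1,2\}$ and then $\{1,3\}$. At time 3 it breaks the tie in channel 1, if there is one. A single further report cannot reverse the sign of a nonzero LLR, so it does not improve that verdict. Hence all three verdicts are correct with probability $\theta^2m$.

Suppose instead that we sample $\{1,2\}$ twice, and then channel 3 together with a tied channel, if there is one. A tie remains only when both channels were tied. The probability of success is now

$$\theta\big[m^2-t^2\theta(\theta-1/2)\big]=\theta^2m+\theta^3t(\theta-1/2)>\theta^2m.$$

## V. Discussion

It was argued in [1], on the basis of simulations, that ordering should be the default way to sample. For identical Gaussian channels and an unknown anomalous subset, Theorems 1 and 2 justify this exactly: an $M$-dimensional dynamic program with $\binom MK$ actions is solved by sorting. The example of Section IV-C shows that this conclusion depends on the shape of the densities and cannot be read off their Kullback-Leibler numbers.

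Several questions remain open. The proof of Theorem 3 uses the fact that a ternary LLR moves by at most one lattice step, and we have not proved that theorem for Gaussian observations. For the expected stopping time under familywise error constraints we have only the approximation (9). The results are minimax and Bayesian, so they do not exclude a rule that is faster for one particular $A$ at the expense of others. Finally, they do not cover heterogeneous channels, asymmetric densities or a known number of anomalies.

## Appendix A: Proof of Theorem 5

For a bounded measurable $V$ on $\mathcal X^M$, let $Q_iV$ be the result of applying $Q$ to coordinate $i$. These operators commute, and we set $Q_B=\prod_{i\in B}Q_i$. We write $B-i$ for $B\setminus\{i\}$ and $B+j$ for $B\cup\{j\}$.

For $x\le x'$ and $u<v$, put

$$J(x,x';u,v)=q(x,u)q(x',v)-q(x,v)q(x',u)\ge0.$$

If $G$ is bounded and $G(u,v)=-G(v,u)$, then

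$$\iint q(x,u)q(x',v)G(u,v)\,\mu(du)\mu(dv)=\iint_{u<v}J(x,x';u,v)\,G(u,v)\,\mu(du)\mu(dv). \tag{12}$$

This is a standard device in total positivity [21]. Taking $G(u,v)=F(v)-F(u)$ shows that $Q$ preserves increasing functions.

**Lemma 1:** Let $H\ge0$ be increasing, and let $a\ge0$ satisfy $a(t)H(t')\ge a(t')H(t)$ for $t\le t'$. Then, for every $x$, the function $\Phi(t)=a(x)H(t)-a(t)H(x)$ is non-negative and increasing on $t\ge x$.

*Proof:* Non-negativity is the hypothesis. For $x\le t\le t'$,

$$H(t)\Phi(t')-H(t')\Phi(t)=H(x)\,[a(t)H(t')-a(t')H(t)]\ge0.$$

If $H(t)>0$, this gives $\Phi(t')\ge\Phi(t)$. If $H(t)=0$, then $H(x)=0$ and $\Phi(t)=0$. ∎

Let $V$ be bounded, measurable and symmetric, that is, invariant under permutations of the coordinates. Define

$$w_i=Q_iV,\qquad W_{ij}=w_i-w_j,\qquad \mathcal LV(x)=Q_SV(x),$$

where $S$ indexes $K$ smallest coordinates of $x$. By symmetry, $W_{ij}(x)=0$ when $x_i=x_j$. Also, $\mathcal LV$ is symmetric and does not depend on how ties are broken.

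Call $C\subset[M]$ *low* at $x$ if at least $M-K$ coordinates outside $C$ are greater than or equal to $\max_{i\in C}x_i$. Subsets of low sets are low. Let $\mathcal V$ be the class of bounded, measurable, symmetric $V$ with the following two properties whenever $i\ne j$ and $x_i\le x_j$:

**(V1)** If $\{i\}$ is low at $x$, then raising $x_j$ does not decrease $W_{ij}$.

**(V2)** If $\{i,j\}$ is low at $x$, then raising a coordinate other than $x_i,x_j$ does not decrease $W_{ij}$.

Lowering $x_j$ to $x_i$ keeps $\{i\}$ low and makes $W_{ij}$ zero. Hence (V1) implies

$$W_{ij}(x)\ge0\quad\text{if } x_i\le x_j \text{ and } \{i\} \text{ is low at } x. \tag{13}$$

**Lemma 2:** If (13) holds, then $\mathcal LV=\max_{|B|=K}Q_BV$.

*Proof:* Fix $x$, a set $S$ of $K$ smallest coordinates, and $B\ne S$ of size $K$. Take $j\in B\setminus S$, and take $i\in S\setminus B$ with $x_i$ minimal. The $M-K$ coordinates outside $B-j+i$ are all at least $x_i$. The operator $Q_{B-j}$ moves neither these coordinates nor $x_i$. By (13),

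$$Q_{B-j+i}V(x)-Q_BV(x)=Q_{B-j}W_{ij}(x)\ge0.$$

Finitely many such exchanges turn $B$ into $S$. ∎

**Lemma 3:** If $V\in\mathcal V$, then $\mathcal LV\in\mathcal V$.

*Proof:* Let $w'_i$ and $W'_{ij}$ be the quantities associated with $\mathcal LV$.

*Step 1: a formula for low pairs.* Suppose that $x_i\le x_j$ and that $\{i,j\}$ is low, so that $K\ge2$. Sort the other $M-2$ coordinates in increasing order. Let $S$ consist of $i$, $j$ and the first $K-2$ of them, and let $\ell$ be the next one. Then $S$ indexes $K$ smallest coordinates, and $x_\ell$ is the smallest coordinate outside $S$.

Define $w_{i\wedge\ell}(z)$ to be $w_i(z)$ if $z_i\le z_\ell$ and $w_\ell(z)$ otherwise. If coordinate $i$ of $x$ moves to $y$, then $K$ smallest coordinates are indexed by $S$ when $y\le x_\ell$, and by $S-i+\ell$ otherwise. Hence $w_i'(x)=Q_Sw_{i\wedge\ell}(x)$, and likewise for $j$.

The function $G=w_{i\wedge\ell}-w_{j\wedge\ell}$ changes sign when $z_i$ and $z_j$ are exchanged. By (12),

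$$W'_{ij}(x)=\iint_{u<v}J(x_i,x_j;u,v)\,F(u,v)\,\mu(du)\mu(dv), \tag{14}$$

where $F(u,v)$ is $Q_{S-i-j}G$ evaluated at $x$ with $(x_i,x_j)$ replaced by $(u,v)$. This formula involves $G$ only on the set

$$Z=\{z: z_i\le z_j,\ \ z_\ell\le z_k\text{ for all }k\notin S\},$$

where

$$G(z)=\begin{cases}0,& z_\ell\le z_i,\\ W_{i\ell}(z),& z_i\le z_\ell\le z_j,\\ W_{ij}(z),& z_j\le z_\ell.\end{cases} \tag{15}$$

The three expressions agree where the cases overlap. In the second case $\{i,\ell\}$ is low, because of the $M-K$ coordinates in $S^c-\ell+j$. In the third case $\{i,j\}$ is low, because of those in $S^c$. So $G\ge0$ on $Z$ by (13). Moreover, within $Z$ the function $G$ increases in every coordinate except possibly $z_i$:

- In $z_j$, it is identically zero if $z_\ell\le z_i$. Otherwise it increases by (V1) up to $z_\ell$, and by (V2) beyond $z_\ell$.
- In $z_\ell$, it is zero up to $z_i$. It increases by (V1) between $z_i$ and $z_j$, and by (V2) beyond $z_j$.
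- In each remaining coordinate it increases by (V2).

*Step 2: property (V2).* Raise $x_k$, where $k\ne i,j$. The pair $\{i,j\}$ stays low. Split the path into finitely many closed intervals, on each of which one sorting of the other $M-2$ coordinates is valid. On each interval, (14) holds with fixed $S$ and $\ell$. Since $G$ increases in $z_k$ and $Q$ preserves increasing functions, $F(u,v)$ increases in $x_k$. As $J\ge0$, so does $W'_{ij}$.

*Step 3: property (V1) while the pair is low.* With the other coordinates fixed, the pair is low exactly for $x_j\in[x_i,x_\ell]$. On this interval $S$, $\ell$ and $F$ do not change. Set $F(u,v)=0$ for $v\le u$, so that $F(u,\cdot)$ is non-negative and increasing. For fixed $u$, let

$$a(t)=q(t,u),\qquad H(t)=\int q(t,v)F(u,v)\,\mu(dv).$$

Then $H$ is non-negative and increasing. Since $q$ is TP$_2$ and only $v>u$ contributes to $H$, we have $a(t)H(t')\ge a(t')H(t)$ for $t\le t'$. The integral over $v$ in (14) equals $a(x_i)H(x_j)-a(x_j)H(x_i)$, which increases in $x_j$ by Lemma 1. Integrating over $u$ shows that $W'_{ij}$ increases in $x_j$ on $[x_i,x_\ell]$.

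*Step 4: property (V1) in general.* Fix all coordinates except $x_j\ge x_i$, and suppose that $\{i\}$ is low. Among the $M-1$ coordinates other than $j$, we can then choose a set $S$ of $K$ smallest ones that contains $i$. Let $k$ index a largest coordinate in $S$.

Suppose that $k\ne i$. For $x_j\in[x_i,x_k]$ the pair $\{i,j\}$ is low, and Step 3 applies. For $x_j\ge x_k$ the pair $\{i,k\}$ is low, so the first term in $W'_{ij}=W'_{ik}+W'_{kj}$ increases in $x_j$ by Step 2. Whether or not $k=i$, it therefore remains to prove that $W'_{kj}$ increases in $x_j$ on $x_j\ge x_k$.

Let $S'=S-k$, and let $w_*(z)=w_l(z)$, where $l$ indexes a smallest coordinate of $z$ outside $S'$. If only coordinate $k$ of $x$ moves, or only coordinate $j$, then $S'$ together with a smallest coordinate outside it indexes $K$ smallest coordinates. Hence

$$w'_k=Q_{S'}Q_kw_*,\qquad w'_j=Q_{S'}Q_jw_*$$

at $x$. Since $Q_kw_j=Q_jw_k$,

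$$W'_{kj}(x)=Q_{S'}\big[\,Q_k(w_*-w_j)-Q_j(w_*-w_k)\,\big](x). \tag{16}$$

Consider the first term in brackets. At any point $z$, let $l$ index a smallest coordinate outside $S'+j$. If $z_j\le z_l$, then $w_*-w_j=0$. If $z_j\ge z_l$, then $w_*-w_j=W_{lj}$ and $\{l\}$ is low. By (V1), $w_*-w_j$ increases in $z_j$ on all of $\mathcal X$. Thus the first term increases in $x_j$.

At a point $z$ that agrees with $x$ outside $S'$, the second term equals

$$\int_{y<x_k}q(x_j,y)\,W_{jk}(z^y)\,\mu(dy),$$

where $z^y$ is $z$ with coordinate $j$ replaced by $y$. The set $\{j\}$ is low at $z^y$, so $W_{jk}(z^y)\ge0$, and this factor does not depend on $x_j$. By (10), the integral decreases in $x_j$ on $x_j\ge x_k$. Therefore (16) increases in $x_j$. ∎

To complete the proof, let $V_0(x)=\prod_ih(x_i)$. For this function,

$$W_{ij}(x)=\big[Qh(x_i)h(x_j)-Qh(x_j)h(x_i)\big]\prod_{k\ne i,j}h(x_k).$$

Lemma 1 with $a=Qh$ and $H=h$ shows that $V_0\in\mathcal V$. By Lemmas 2 and 3, the functions $V_m=\mathcal L^mV_0$ belong to $\mathcal V$ and satisfy

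$$V_{m+1}=\max_{|B|=K}Q_BV_m. \tag{17}$$

Consequently $V_{n-t}(Y(t))$, $0\le t\le n$, is a supermartingale under every rule, and a martingale when $K$ lowest chains are always selected. This proves Theorem 5. ∎

## Appendix B: Proofs of Theorems 1, 2 and 4

*Invariance.* Under $P_A$, multiply $\Lambda_i$ by $-1$ for each $i\notin A$. By (S), every sampled increment then has density $e^{z/2}\phi(z)$, whatever $A$ is. The proposed sampling and stopping rules use only the absolute LLRs and independent randomization. So, for each proposed procedure, the joint law of the stopping time and the set of misclassified channels is the same under every $P_A$, and hence under $\bar P$. It suffices to prove optimality under $\bar P$.

*The controlled chain.* Under $\bar P$ and given the past, the increments of the sampled channels are independent. If $\Lambda_i=x$, the increment has density

$$\big[\sigma(x)e^{z/2}+\epsilon(x)e^{-z/2}\big]\phi(z)=\frac{\cosh((x+z)/2)}{\cosh(x/2)}\,\phi(z).$$

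Since $\phi$ is even, $Y$ is a controlled chain as in Section IV-A, even if the sampling rule uses the signs of the LLRs. Its transition density is

$$q(x,y)=\frac{\cosh(y/2)}{\cosh(x/2)}\,\psi(x,y). \tag{18}$$

Here $\mu$ is Lebesgue measure, or counting measure with the mass at 0 halved.

By (TP), $q$ is TP$_2$. To check (10), put $u=0$ in (1) and integrate over $v$. We have $\psi(x,0)=2\phi(x)$, and $\int\psi(x,v)\mu(dv)$ is a positive finite constant that does not depend on $x$. It follows that $\phi$ decreases on $\mathcal X$. Then $\psi(x,y)=\phi(x-y)+\phi(x+y)$ decreases in $x$ for $x>y$, and so does (18).

*Proof of Theorem 1:* Replace $Y_i$ by $\infty$ from the time it first reaches or exceeds $b$. The new state space is $(\mathcal X\cap[0,b))\cup\{\infty\}$, with unit mass at $\infty$. The new density $q_b$ equals $q$ below $b$, and

$$q_b(x,\infty)=\int_{y\ge b}q(x,y)\,\mu(dy),\qquad q_b(\infty,y)=\mathbf 1\{y=\infty\}.$$

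For $x\le x'<b$, the TP$_2$ inequality follows from that of $q$, after integration when $v=\infty$. For $x'=\infty$ and $u<v$, its right-hand side is zero. Condition (10) is also preserved.

The function $h(x)=\mathbf 1\{x=\infty\}$ satisfies (11), because the right-hand side of (11) vanishes unless $x=x'=\infty$. Finally, $\prod_ih(Y_i(n))$ is the indicator of $\{T_b\le n\}$. Theorem 5 and (4) give (5). ∎

For the other two theorems we need the following.

**Lemma 4:** For the kernel (18), the function $r=Q\sigma-\sigma$ is non-negative and decreasing, and $Q(\sigma^s)/\sigma^s$ is decreasing for every $s\ge1$.

*Proof:* By (S), the magnitude $a$ of an LLR increment has the same law under $f$ and $g$, so we may condition on it. From $x$, the chain then moves to $x+a$ with probability $m=\sigma(x)\sigma(a)+\epsilon(x)\epsilon(a)$, and to $|x-a|$ otherwise. The probability $m$ increases in $x$ and is at most $\sigma(a)$. By Bayes' formula, the conditional value of $Q(\sigma^s)/\sigma^s$ is

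$$\sigma(a)^s\,m^{1-s}+\max\{\epsilon(a),\,e^{-x}\sigma(a)\}^s\,(1-m)^{1-s}. \tag{19}$$

For $s=1$, this shows that the conditional value of $r(x)$ is $(\sigma(a)-\sigma(x))^+$, which proves the first claim.

For $x\ge a$, (19) depends on $x$ only through $m$. Its derivative in $m$ is

$$(s-1)\left[\Big(\frac{\epsilon(a)}{1-m}\Big)^s-\Big(\frac{\sigma(a)}m\Big)^s\right]\le0.$$

For $x\le a$, the first term of (19) decreases in $x$. The second equals $\sigma(a)^se^{-x}[e^x(1-m)]^{1-s}$. It also decreases, because $e^x(1-m)=\sigma(x)\,(e^x\epsilon(a)+\sigma(a))$ increases. ∎

*Proof of Theorem 2:* Continue the given procedure until time $n$ without changing its decision. Let $h=z+(1-z)\sigma$. By posterior independence,

$$\bar E[z^N\mid\mathcal F_n]\le\prod_ih(Y_i(n)),$$

with equality for $\Delta^*$. The function $h$ is positive and increasing, and $Qh/h=1+(1-z)r/h$ is decreasing by Lemma 4. Theorem 5 gives (6). Taking $z=0$, and comparing the left derivatives at $z=1$, gives (7). ∎

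*Proof of Theorem 4:* Let $\eta=\lambda\gamma$, $s=(\log\lambda)/\eta\ge1$ and $h=\sigma^s$. Theorem 5 applies by Lemma 4. The optimal values $V_n$ increase in each coordinate, by (17) and induction.

Take a procedure in $C_\gamma$ with $t=\bar E[T]<\infty$. Such procedures exist, since a large fixed sample suffices. The process $\Pi(n)$ is a maximum of posterior probabilities, so $\Pi(n)^s$ is a bounded submartingale. Also $\bar E[1-\Pi(T)]\le\gamma$. Using $y^s\ge1-s(1-y)$, we obtain for every state $x$

$$V_n(x)\ge V_n(0)\ge\bar E[\Pi(n)^s]\ge\bar E[\Pi(T)^s;\,T\le n]\ge\bar P(T\le n)-s\gamma.$$

Let $P^*_x$ be the law of the chain started at $x$ under $R^*$. By Theorem 5, for $n\ge1$,

$$V_n(x)\le P_x^*(T^\eta\le n)+(1-\eta)^s\le P_x^*(T^\eta\le n)+1/\lambda.$$

Since $s\gamma+1/\lambda=\xi$, it follows that

$$\sup_xP_x^*(T^\eta>n)\le\zeta_n:=\bar P(T>n)+\xi,\qquad n\ge0.$$

Choose $n=\lfloor t/\sqrt\xi\rfloor\ge1$. Then $\zeta_n\le t/(n+1)+\xi\le\sqrt\xi+\xi$, which is below 1 for $\lambda\ge9$. The Markov property gives $P^*_0(T^\eta>jn+l)\le\zeta_n^{\,j}\zeta_l$. Summing over $j\ge0$ and $0\le l<n$,

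$$\bar E[T^\eta]\le\frac{t+n\xi}{1-\zeta_n}\le\frac{1+\sqrt\xi}{1-\sqrt\xi-\xi}\;t.$$

This proves (9). In particular $T^\eta$ is finite. The misclassification probability of $(R^*,T^\eta,\Delta^*)$ under every $A$ is $\bar E[1-\Pi(T^\eta)]\le\eta$. ∎

## Appendix C: Proof of Theorem 3

We measure the states in units of $\delta$ and write $\epsilon_x=\epsilon(\delta x)$, $\omega=\epsilon_0-\epsilon_1$ and $\chi_x=\cosh(\delta x/2)$. Let $e_i$ be the $i$th unit vector.

Under $\bar P$, a sampled LLR at $x\ge0$ moves to $x-1$, $x$ or $x+1$ with probabilities

$$d_x=\sqrt{\theta_+\theta_-}\,\frac{\chi_{x-1}}{\chi_x},\qquad \theta_0,\qquad p_x=\sqrt{\theta_+\theta_-}\,\frac{\chi_{x+1}}{\chi_x}.$$

Call this kernel $\hat Q$. The kernel $Q$ is obtained from it by identifying $-1$ with $1$. Posterior probabilities are martingales, so $\hat Q\epsilon=\epsilon$. Hence $r(x)=0$ for $x\ge1$, while $r(0)=(1-\theta_0)\omega=2d_0\omega$.

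The identity $\chi_{x-1}\chi_{x+1}=\chi_x^2+\sinh^2(\delta/2)$ shows that $d_{x+1}/d_x$ is at most 1 and increasing on $x\ge0$, and that $p_{x+1}/p_x$ is decreasing. It also gives $p_td_t\le2\theta_+\theta_-$ for $t\ge1$. Therefore, for $0\le s<t$,

$$d_s-d_{s+1}\ge d_t-d_{t+1}\ge0,\quad d_sd_{t+1}\ge d_{s+1}d_t,\quad p_sp_{t+1}\le p_{s+1}p_t,\quad p_td_t\le\theta_0^2. \tag{20}$$

In this appendix $V_0(x)=-\sum_i\epsilon_{x_i}$. Let $\mathcal U$ be the class of bounded symmetric $V$ such that, with $U=V-V_0$:

**(U1)** $V$ is increasing and $U$ is decreasing in each coordinate.

**(U2)** $U(x+e_j)\ge U(x+e_i)$ whenever $x_i\le x_j$.

**(U3)** $W_{ij}(x)\ge0$ whenever $x_i\le x_j$.

This class contains $V_0$. It is closed under the addition of constants and under bounded pointwise limits. By (U1),

$$0\le U(x)-U(x+e_j)\le\epsilon_{x_j}-\epsilon_{x_j+1}\le\omega. \tag{21}$$

**Lemma 5:** If $V\in\mathcal U$, then $\mathcal LV=\max_{|B|=K}Q_BV\in\mathcal U$.

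*Proof:* The equality follows from (U3) and Lemma 2. We mark the quantities associated with $\mathcal LV$ by a prime. Property (U1) holds because $Q$ preserves monotonicity and

$$U'(x)=\max_{|B|=K}\Big[\sum_{i\in B}r(x_i)+Q_BU(x)\Big].$$

*Property (U3).* Let $x_i<x_j$. If $x_j$ is at most the $K$th smallest coordinate, then $\{i,j\}$ is low. Formulas (14) and (15) use only the symmetry of $V$, and together with (U3) they give $W'_{ij}\ge0$.

Otherwise, let $S$ index $K$ smallest coordinates. It still does after coordinate $j$ moves by one step, so $w'_j=Q_Sw_j$. If $i\in S$, then $w'_i\ge Q_iQ_{S-i+j}V=Q_Sw_j$. If $i\notin S$, then $w'_i\ge Q_Sw_i\ge Q_Sw_j$.

*Property (U2).* Extend $U$ to $\{-1,0,1,\ldots\}^M$ by

$$U(x)=V(|x_1|,\ldots,|x_M|)+\sum_i\epsilon_{x_i}.$$

Inequality (21) still holds when $x_j\ge0$, while $U(x)-U(x+e_i)\ge\omega$ when $x_i=-1$. So the extension is decreasing and satisfies (U2). Since $\hat Q\epsilon=\epsilon$, we have $U'=\max_B\hat Q_BU$.

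Let $x_i=s<t=x_j$. Choose a set $S$ of $K$ smallest coordinates of $x+e_i$ such that $j\in S$ implies $i\in S$. It suffices to show that

$$\hat Q_SU(x+e_j)-\hat Q_SU(x+e_i)\ge0. \tag{22}$$

Let $F$ be $\hat Q_{S\setminus\{i,j\}}U$, viewed as a function of coordinates $i$ and $j$. It is symmetric and decreasing, and

$$F(u,v+1)\ge F(u+1,v)\quad\text{for } -1\le u\le v. \tag{23}$$

Introduce the values

$$F_1=F(s,t-1),\quad F_2=F(s,t+1),\quad F_3=F(s+1,t),\quad F_4=F(s+2,t+1),$$

which satisfy $F_1\ge F_2\ge F_3\ge F_4$. Let $\kappa=F(s,t)-F(s+1,t+1)\ge0$.

If $i,j\notin S$, the difference in (22) is $F_2-F_3\ge0$.

If $i\in S$ and $j\notin S$, it is $\theta_0(F_2-F_3)+I_1$, where by (23)

$$\begin{aligned}I_1&=d_sF(s-1,t+1)+p_sF(s+1,t+1)-d_{s+1}F(s,t)-p_{s+1}F(s+2,t)\\&\ge(d_s-d_{s+1})\,\kappa\ \ge\ 0.\end{aligned}$$

If $i,j\in S$, it is $\theta_0^2(F_2-F_3)+\theta_0(I_1+I_2)+I_3$. The term $I_2$ corresponds to a move of coordinate $j$ alone:

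$$\begin{aligned}I_2&=d_{t+1}F(s,t)+p_{t+1}F(s,t+2)-d_tF(s+1,t-1)-p_tF(s+1,t+1)\\&\ge-(d_t-d_{t+1})\,\kappa.\end{aligned}$$

Thus $I_1+I_2\ge0$ by (20). The term $I_3$ corresponds to a move of both coordinates. By (23) and monotonicity, $F(s-1,t)\ge F_1$, $F(s-1,t+2)\ge F_2$ and $F(s+1,t+2)\ge F_4$. Hence

$$\begin{aligned}I_3\ge{}&\big[d_sd_{t+1}F_1+d_sp_{t+1}F_2+p_sd_{t+1}F_3+p_sp_{t+1}F_4\big]\\&-\big[d_{s+1}d_tF_1+d_{s+1}p_tF_2+p_{s+1}d_tF_3+p_{s+1}p_tF_4\big]\\&-p_{s+1}d_t\big[F(s+2,t-1)-F_3\big].\end{aligned}$$

The weights in the first two brackets have the same total. By (20), each partial sum of the first list of weights is at least the corresponding partial sum of the second. Since $F_1\ge\cdots\ge F_4$, the first bracket is at least the second.

If $t\ge s+2$, the third bracket is non-positive by (23). If $t=s+1$, it equals $F_2-F_3$, and its coefficient is $p_td_t\le\theta_0^2$. It is then absorbed by the term $\theta_0^2(F_2-F_3)$. This proves (22). ∎

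**Lemma 6:** If $V\in\mathcal U$, then $\max\{V_0,V\}=V_0+U^+\in\mathcal U$.

*Proof:* Properties (U1) and (U2) are immediate. For (U3), let $x_i<x_j$, so that $r(x_j)=0$. Let $\tilde Q=Q-\theta_0\,\mathrm{Id}$, which is a non-negative kernel. We know that $r(x_i)+\tilde Q_iU\ge\tilde Q_jU$ at $x$, and we must show that

$$r(x_i)+\tilde Q_iU^+(x)\ge\tilde Q_jU^+(x). \tag{24}$$

The left-hand side is at least $(\tilde Q_jU(x))^+$. This equals the right-hand side unless $U(x+e_j)<0<U(x-e_j)$. In that remaining case the right-hand side is $d_{x_j}U(x-e_j)$.

If $x_i\ge1$, then $d_{x_i}\ge d_{x_j}$, and $U(x-e_i)\ge U(x-e_j)$ by (U2). This gives (24). If $x_i=0$, then (21) gives $U(x-e_j)\le2\omega$, so the right-hand side is at most $2d_0\omega=r(0)$. ∎

We now follow the Lagrangian method of [22].

*The Bayes problem.* Fix a cost $c>0$ per time step and let

$$V_{n+1}=\max\Big\{V_0,\ \max_{|B|=K}Q_BV_n-c\Big\}.$$

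These functions increase to a limit $V^c$ with $V_0\le V^c\le0$. By Lemmas 5 and 6, $V^c\in\mathcal U$ and

$$V^c=\max\{V_0,\ \mathcal LV^c-c\},\qquad Q_BV^c\le\mathcal LV^c\quad\text{for all } |B|=K. \tag{25}$$

The set $\Gamma_c=\{V^c=V_0\}$ is permutation-invariant, and it is upward-closed by (U1). It grows with $c$, because $V^c$ decreases in $c$. Under $R^*$, let $\tau_c=\inf\{n\ge1:Y(n)\in\Gamma_c\}$.

By (25), the process $V^c(Y(n))-cn$, $n\ge1$, is a $\bar P$-supermartingale under every sampling rule. Under $R^*$ it is a martingale up to $\tau_c$, and since $V^c$ is bounded, $\bar E[\tau_c]<\infty$. Also $\bar E[N\mid\mathcal F_T]\ge-V_0(Y(T))$, with equality for $\Delta^*$. Optional stopping shows that every procedure satisfies

$$\bar E[N]+c\,\bar E[T]\ge\rho(c):=c-\mathcal LV^c(0), \tag{26}$$

with equality for $(R^*,\tau_c,\Delta^*)$. As a minimum of affine functions, $\rho$ is concave and hence continuous on $(0,\infty)$. Comparison with large fixed samples shows that $\rho(c)\to0$ as $c\to0$.

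*Matching the error level.* Let $\nu(c)\le\rho(c)$ be the expected number of errors of $(R^*,\tau_c,\Delta^*)$. The times $\tau_c$ decrease in $c$, and $-V_0(Y(n))$ is a bounded supermartingale. Hence $\nu$ is increasing, and $\nu(0+)=0$.

For $c>M/2$ we have $\tau_c=1$. So if $\nu(c)\le M\varepsilon$ for all $c$, we take $T^*=1$, which no procedure can improve on. Otherwise, let

$$c_0=\sup\{c:\nu(c)\le M\varepsilon\}\in(0,\infty).$$

The limits of $\tau_c$ as $c\uparrow c_0$ and as $c\downarrow c_0$ are the entrance times of $\bigcup_{c<c_0}\Gamma_c$ and of $\bigcap_{c>c_0}\Gamma_c$. Near $c_0$, the times $\tau_c$ are integer-valued and dominated by $\tau_{c_0/2}$. By dominated convergence and the continuity of $\rho$, both limits attain $\rho(c_0)$ in (26). Their expected numbers of errors are at most $M\varepsilon$ and at least $M\varepsilon$, respectively.

Randomizing between the two at time zero gives a stopping time $T^*$ that attains $\rho(c_0)$ and makes exactly $M\varepsilon$ errors on average. Every procedure in $D_\varepsilon$ has $\bar E[N]\le M\varepsilon$, so (26) yields

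$$c_0\,\bar E[T]\ge\rho(c_0)-M\varepsilon=c_0\,\bar E[T^*].$$

In either case, $(R^*,T^*,\Delta^*)$ treats the channels symmetrically, so they all have the same error probability, which is at most $\varepsilon$. By the invariance noted in Appendix B, neither this probability nor $E_A[T^*]$ depends on $A$. Hence the procedure belongs to $D_\varepsilon$ and satisfies (8). ∎
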